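# Boundedness and Convergence of Stochastic Approximation without a Unique Root: An Exact Test for Classes of Exponentially Stable Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic approximation (SA) for a globally Lipschitz function $f$ whose set of zeros is globally exponentially stable for $\dot\theta=f(\theta)$. The noise may grow linearly with the iterate. Vidyasagar proved almost sure boundedness and convergence when the zero is unique and the Hessian of $f$ is $O(1/\|\theta\|)$. We remove the uniqueness hypothesis, allow an unbounded set of zeros, and determine how far the Hessian hypothesis can be relaxed.

The answer is given by a scalar deterministic recursion, built from the step sizes and a modulus of smoothness of $f$. If all its solutions are bounded, then the iterates are almost surely bounded and converge to a single zero. Otherwise, some planar problem in the same class has iterates that escape to infinity with positive probability.

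Two consequences follow for finite-variance noise and Hessians of order $g(\|\theta\|)/\|\theta\|$, with $g\ge1$ nondecreasing. The Robbins–Monro conditions suffice on the whole class if and only if $\int^\infty dr/(rg(r))=\infty$. For step sizes $t^{-a}$ with $1/2<a<2/3$, and $g(r)\asymp(\ln r)^m$, convergence holds on the whole class if and only if $m<a/(2-3a)$.

## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R^d$ be a function that can be evaluated only with error. To solve $f(\theta)=0$, the SA algorithm of Robbins and Monro [1] starts from a point $\theta_0$ and sets
$$\theta_{t+1}=\theta_t+\alpha_t\big(f(\theta_t)+\xi_{t+1}\big).\tag{1}$$
Here $\xi_{t+1}$ is the measurement error, and the step sizes $\alpha_t\in(0,1]$ are deterministic. The Robbins–Monro conditions are $\sum\alpha_t^2<\infty$ and $\sum\alpha_t=\infty$. One asks whether the iterates are bounded, and whether they converge to a point of $S:=f^{-1}(0)$.

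Many convergence theorems assume the boundedness. Gladyshev [2] derived it for passive functions, and Borkar and Meyn [3] for functions with a stable scaling limit. Vidyasagar [4] derived it from global exponential stability and a decay condition on the Hessian of $f$. The Lyapunov approach has since been extended to biased noise with growing variance [5], and to noise with only a $p$-th moment [6]. These root-finding results concern a unique zero.

Less is known when $S$ is a continuum, as happens with underdetermined equations. Convergence to one zero holds if $f$ is passive with respect to every zero [7]. It also holds if $\theta\mapsto\theta+f(\theta)$ is nonexpansive in some norm; for bounded variances, [8] covers the steps $t^{-a}$ with $2/3<a\le 1$. For gradient-like fields with a Łojasiewicz inequality, convergence is proved in [9, 10] on the event that the iterates stay bounded. The behavior of stochastic gradient descent near a manifold of minima is studied in [11, 12].

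Here we retain the Lipschitz and stability hypotheses of [4], with the zero replaced by the set $S$. No gradient structure, passivity or nonexpansiveness is assumed. The difficulty is that attraction to an unbounded set does not confine the iterates. Noise moves them off $S$, and the nonlinearity of $f$ converts this into a drift along $S$. The drift can carry them to places where both the noise and the nonlinearity are larger. We give a test that decides, for each smoothness class and each step size sequence, whether this feedback can cause escape.

Section 2 states the results and compares them with earlier work. Section 3 contains the proofs, Section 4 gives two examples, and Section 5 lists open problems.

## 2. Statements of Main Results

### 2.1 List of Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $s(\tau,\theta)$ for the flow of $\dot\theta=f(\theta)$. Put
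$$\rho(\theta):=(1+\|\theta\|^2)^{1/2},\qquad D(\theta):=\operatorname{dist}(\theta,S).$$
Both functions are 1-Lipschitz. The point $\theta_0$ is deterministic, and $\{\xi_t\}$ is adapted to a filtration $\{\mathcal F_t\}$. Fix $p\in(1,2]$ and deterministic weights $\nu_t\ge1$.

**Definition 1.** A *modulus* is a function $\omega:(0,\infty)\times[0,\infty)\to[0,1]$ that is nondecreasing in each variable, with $\omega(r,1)=1$, and such that $\delta^{1-p}\omega(r,\delta)$ is nonincreasing in $\delta>0$.

Each theorem uses some of the following hypotheses.

- **(F1)** $f$ is globally Lipschitz with constant $L$, and $S\neq\emptyset$.
- **(F2)** There are $\mu\ge1$ and $\gamma>0$ such that $D(s(\tau,\theta))\le\mu e^{-\gamma\tau}D(\theta)$ for all $\tau\ge0$ and all $\theta$.
- **(F3)** For a given modulus $\omega$, there are a constant $K$ and matrices $A(z)$ such that
$$\|f(\theta)-A(z)(\theta-z)\|\le K\|\theta-z\|\,\omega\Big(\rho(z),\frac{\|\theta-z\|}{\rho(z)}\Big),\qquad z\in S,\ \theta\in\mathbb R^d.$$
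- **(F4)** For a given nondecreasing $g:(0,\infty)\to[1,\infty)$, the function $f$ is $C^2$, and $\|\nabla^2f_i(\theta)\|\le Kg(\rho(\theta))/\rho(\theta)$ for some $K$ and all $i,\theta$.
- **(N1)** $\|E(\xi_{t+1}|\mathcal F_t)\|\le B_t\rho(\theta_t)$, with deterministic $B_t$ such that $\sum\alpha_tB_t<\infty$.
- **(N2)** For some $\sigma<\infty$, the centered noise $\zeta_{t+1}:=\xi_{t+1}-E(\xi_{t+1}|\mathcal F_t)$ satisfies $E(\|\zeta_{t+1}\|^p|\mathcal F_t)\le(\sigma\nu_t\rho(\theta_t))^p$.
- **(S1)** $\sum(\alpha_t\nu_t)^p<\infty$.
- **(S2)** $\sum\alpha_t=\infty$.

By *standard noise* we mean (N1) and (N2) with $p=2$, $\nu_t\equiv1$ and $B_t\equiv0$. In that case, (S1) and (S2) are the Robbins–Monro conditions.

### 2.2 Restatement of the Theorem of Vidyasagar

**Theorem 1** ([4, Theorem 7]). *Suppose that $S=\{\theta^*\}$, that (F1) and (F2) hold, and that the noise is standard. Suppose also that $f$ is $C^2$, with $\sup_\theta\|\nabla^2f_i(\theta)\|\,\|\theta-\theta^*\|<\infty$ for each $i$. Then (S1) implies that $\{\theta_t\}$ is almost surely bounded, and (S1) with (S2) implies that $\theta_t\to\theta^*$ almost surely.*

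Since the Hessian is continuous, its hypothesis here is (F4) with $g\equiv1$.

### 2.3 Preliminaries

Assume (S2). Let $t_0=0$, and let $t_{k+1}$ be the least $t$ with $\sum_{u=t_k}^{t-1}\alpha_u\ge1$. The steps in the block $I_k:=\{t_k,\dots,t_{k+1}-1\}$ have sum in $[1,2)$. Define
$$q_k:=\Big(\sum_{t\in I_k}(\alpha_t\nu_t)^p\Big)^{1/p},\qquad\psi(r,\delta):=\delta\,\omega(r,\delta).$$
The function $\psi$ is nondecreasing in each variable, and
$$\psi(r,\delta)\le\delta,\qquad c\,\psi(r,\delta)\le\psi(r,c\delta)\le c^p\psi(r,\delta)\quad(c\ge1).\tag{2}$$
We also have $\omega(r,c\delta)\le c\,\omega(r,\delta)$ for $c\ge1$.

**Definition 2.** *Condition (T)* holds if, for every $\Gamma>0$ and $r_0>0$, the sequence
$$r_{k+1}=r_k\exp\big(\Gamma\,\psi(r_k,q_k)\big)\tag{3}$$
is bounded.

**Lemma 1.** *Let $\{r_n\}$ solve (3), and let $R_n>0$ satisfy*
$$\ln R_n\le\ln r_0+\Gamma\sum_{k<n}\psi(R_k,q_k)\qquad(n\ge0).$$
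*Then $R_n\le r_n$ for all $n$. The same is true with both inequalities reversed.*

*Proof.* The sequence $\{r_n\}$ satisfies the displayed relation with equality. Use induction and the monotonicity of $\psi$. ∎

We use one consequence of the inequalities of Burkholder [13] and Doob. If $\{N_j\}$ are martingale differences in $\mathbb R^d$ and $1<p\le2$, then
$$E\sup_n\Big\|\sum_{j\le n}N_j\Big\|^p\le C_{p,d}\sum_jE\|N_j\|^p.\tag{4}$$
This also holds conditionally on the initial $\sigma$-algebra. If the right side is finite, then $\sum N_j$ converges almost surely.

### 2.4 Theorem Statements

**Theorem 2.** *Suppose (S1) and (S2) hold, and let $\omega$ be a modulus.*

1. *Suppose (T) holds. Then, under (F1)–(F3), (N1) and (N2), the sequence $\{\theta_t\}$ is almost surely bounded and converges almost surely to a random point of $S$.*
2. *Suppose (T) fails. Then there are an $f:\mathbb R^2\to\mathbb R^2$ satisfying (F1)–(F3), and a constant $\sigma$, with the following property. For each $\epsilon>0$, some initial point and some unbiased noise satisfying (N2) give $\Pr(\|\theta_t\|\to\infty)\ge1-\epsilon$. If $p=2$, the noise can be taken conditionally Gaussian.*
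3. *If $p=2$ and $\omega(r,\delta)=\omega_g(r,\delta):=\min\{1,g(r)\delta\}$, then both statements remain true with (F4) in place of (F3). The function in the second statement can then be taken $C^\infty$.*

The next two theorems evaluate the test, first for all Robbins–Monro step sizes together, and then for power laws.

**Theorem 3.** *Let $g\ge1$ be nondecreasing, and consider the condition*
$$\int_1^\infty\frac{dr}{r\,g(r)}=\infty.\tag{5}$$

1. *Suppose (5), (F1), (F2) and (F4) hold, and the noise is standard. If $\sum\alpha_t^2<\infty$, then $\{\theta_t\}$ is almost surely bounded. If also $\sum\alpha_t=\infty$, then $\theta_t$ converges almost surely to a point of $S$.*
2. *Suppose (5) fails. Then there are nonincreasing Robbins–Monro step sizes, a planar $f$ satisfying (F1), (F2) and (F4), an initial point and standard noise such that $\|\theta_t\|\to\infty$ with positive probability.*

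**Theorem 4.** *Let $\alpha_t=(t+1)^{-a}$ with $1/2<a<2/3$, and let $g(r)=(1+\ln^+r)^m$ with $m\ge0$. Consider all problems, in all dimensions, with standard noise and with $f$ satisfying (F1), (F2) and (F4). If*
$$m<\frac a{2-3a},$$
*then in each of them $\theta_t$ converges almost surely to a point of $S$. Otherwise, in one of them, $\|\theta_t\|\to\infty$ with positive probability.*

### 2.5 Discussion of the Theorems

**Comparison with Theorem 1.** Theorem 3 with $g\equiv1$ contains Theorem 1 and removes its uniqueness hypothesis, without changing the conditions on the noise or the step sizes. The Hessian may even be of order $\ln\|\theta\|/\|\theta\|$. No higher power of the logarithm is admissible for all Robbins–Monro step sizes. Theorem 2 also permits bias and growing variance, as in [5], and moments of order $p<2$, as in [6].

**The role of the Hessian.** Steps 1 and 2 of Section 3.2 use neither (F3) nor (T), and they give $D(\theta_t)/\rho(\theta_t)\to0$. For a unique zero this already yields convergence, so the Hessian hypothesis of Theorem 1 can be omitted. This is essentially the rescaling argument of [3], and we claim no novelty for it. Theorem 3 shows that the uniqueness and Hessian hypotheses cannot both be omitted.

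**Fields that are only Lipschitz.** For $\omega\equiv1$, (F3) follows from (F1), and (T) says that $\sum q_k<\infty$. For standard noise and steps $t^{-a}$ with $a<1$, this means $a>2/3$, by (18) below. That exponent is familiar from [8, 10]. The dependence of $\omega$ on $r$ is what makes (T) a nonlinear test and produces the thresholds in Theorems 3 and 4.

**The meaning of necessity.** The test is exact for a class of problems in which the constants, including $\sigma$, are unrestricted. A particular problem may converge even when (T) fails.

**Sources of the method.** The comparison with the ODE over rescaled blocks follows [3], and Lemma 2 is a classical converse Lyapunov construction [14]. The matrix $\Pi(z)$ below is the linearization of the limit map of the flow, a device used by Katzenberger [15] for diffusions near a manifold. A local Hölder version of (F3) appears in [12]. Failure of convergence caused by noise is exhibited for a diffusion in [16]. The new part is the reduction of the global problem to (3), in both directions.

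## 3. Proofs of the Theorems

The letter $C$ denotes a finite deterministic constant, and $Z$ an almost surely finite random variable. Neither depends on the time index, and both may change from line to line.

### 3.1 Two Lemmas on the ODE

Assumptions (F1) and (F2) give
$$\|f(\theta)\|\le LD(\theta)\le C\rho(\theta),\qquad\|s(\tau,\theta)-\theta\|\le(L\mu/\gamma)D(\theta).\tag{6}$$

**Lemma 2.** *Under (F1) and (F2), the function $W(\theta):=\sup_{\tau\ge0}e^{\gamma\tau/2}D(s(\tau,\theta))$ is globally Lipschitz. It satisfies $D\le W\le\mu D$ and $W(s(\tau,\theta))\le e^{-\gamma\tau/2}W(\theta)$.*

*Proof.* The inequalities follow from (F2) and the semigroup property. For $\tau>T:=(2/\gamma)\ln\mu$, the quantity under the supremum is at most $D(\theta)$. So the supremum can be restricted to $[0,T]$, where each term is Lipschitz in $\theta$ with constant $\mu e^{LT}$. ∎

**Lemma 3.** *Suppose (F1)–(F3) hold, and either $\omega\equiv1$ or $\omega(r,0+)=0$ for all $r$. Put $\Omega_z(l):=\omega(2\rho(z),l/\rho(z))$. There is a bounded continuous matrix function $\Pi$ on $S$ such that*
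$$\begin{aligned}
\|\Pi(z)f(\theta)\|&\le C\|\theta-z\|\,\Omega_z(\|\theta-z\|),\\
\|(I-\Pi(z))(z'-z)\|&\le C\|z'-z\|\,\Omega_z(\|z'-z\|),\\
\|\Pi(z')-\Pi(z)\|&\le C\,\Omega_z(\|z'-z\|)
\end{aligned}\tag{7}$$
*for all $\theta\in\mathbb R^d$ and all $z,z'\in S$ with $\|z'-z\|\le\rho(z)/2$.*

*Proof.* If $\omega\equiv1$, take $\Pi\equiv I$. Otherwise $f$ is differentiable at each $z\in S$, with derivative $A=A(z)$. We have $\|s(\tau,z+v)-z\|\le e^{L\tau}\|v\|$. Hence variation of constants gives, for fixed $\tau$,
$$s(\tau,z+v)=z+e^{\tau A}v+o(\|v\|),\qquad f(s(\tau,z+v))=Ae^{\tau A}v+o(\|v\|).$$
By (F2) and (6), $\|f(s(\tau,z+v))\|\le L\mu e^{-\gamma\tau}\|v\|$. Therefore $\|Ae^{\tau A}\|\le L\mu e^{-\gamma\tau}$. It follows that
$$\Pi:=\lim_{\tau\to\infty}e^{\tau A},\qquad Q:=\int_0^\infty(e^{\tau A}-\Pi)\,d\tau$$
exist, with $\|\Pi\|\le1+L\mu/\gamma$ and $\|Q\|\le L\mu/\gamma^2$. They satisfy
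$$\Pi A=A\Pi=0,\qquad QA=AQ=\Pi-I.$$
The first two bounds in (7) now follow from (F3), because
$$\Pi f(\theta)=\Pi[f(\theta)-A(\theta-z)],\qquad(I-\Pi)(z'-z)=Q[f(z')-A(z'-z)].$$

For the third bound, let primes denote the matrices at $z'$, and put $l=\|z'-z\|>0$. If $\|v\|=l$, then
$$(A'-A)v=[A'v-f(z'+v)]+[f(z'+v)-A(z'+v-z)]+[A(z'-z)-f(z')].$$
Since $\rho(z)/2\le\rho(z')\le2\rho(z)$, the three brackets are bounded by $2$, $4$ and $1$ times $Kl\,\Omega_z(l)$. Thus $\|A'-A\|\le7K\Omega_z(l)$. Finally,
$$\Pi'-\Pi=\Pi'(I-\Pi)+(\Pi'-I)\Pi=\Pi'(A'-A)Q+Q'(A'-A)\Pi.$$
This gives the third bound, and with it the continuity of $\Pi$. ∎

### 3.2 Proof of Theorem 2, Item 1

If $\omega(r,0+)>0$ for some $r$, then (T) with $r_0=r$ gives $\sum q_k<\infty$. In that case (F3) and (T) also hold for the modulus $1$, and we use that modulus. So we may assume that Lemma 3 applies.

Write $X_k=\theta_{t_k}$, $\rho_k=\rho(X_k)$ and $\mathcal G_k=\mathcal F_{t_k}$. Let $z_k$ be the lexicographically first point of $S$ nearest to $X_k$; it is $\mathcal G_k$-measurable. Define
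$$\eta_k:=\frac1{\rho_k}\max_{t_k\le t\le t_{k+1}}\Big\|\sum_{u=t_k}^{t-1}\alpha_u\zeta_{u+1}\Big\|,\qquad\beta_k:=\sum_{t\in I_k}(\alpha_tB_t+\alpha_t^2).$$
By (N1) and (S1), $\sum\beta_k<\infty$.

**Step 1: The noise in one block.** Put $c_u=\alpha_u(C+B_u)$, with $C$ as in (6). For $t_k\le t\le t_{k+1}$,
$$\rho(\theta_t)\le\rho_k+\sum_{u=t_k}^{t-1}c_u\rho(\theta_u)+\Big\|\sum_{u=t_k}^{t-1}\alpha_u\zeta_{u+1}\Big\|.$$
The sums of $c_u$ and of $(\alpha_u\nu_u)^p$ over $I_k$ are bounded uniformly in $k$. Let $a_t=E(\rho(\theta_t)^p|\mathcal G_k)$. Jensen's inequality, (4) and (N2) give
$$a_t\le C\rho_k^p+C\sum_{u=t_k}^{t-1}\big(c_u+(\alpha_u\nu_u)^p\big)a_u.$$
The discrete Gronwall inequality yields $a_t\le C\rho_k^p$. A second use of (4) gives
$$E(\eta_k^p|\mathcal G_k)\le Cq_k^p.\tag{8}$$
Thus $\sum E\eta_k^p<\infty$. In particular, $\sum\eta_k^2<\infty$ almost surely.

**Step 2: The relative distance to $S$.** For $t_k\le t\le t_{k+1}$, let $\bar\theta_t=s(\sum_{u=t_k}^{t-1}\alpha_u,X_k)$. By (F1) and (6), $\rho(\bar\theta_t)\le C\rho_k$, and
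$$\|\bar\theta_{t+1}-\bar\theta_t-\alpha_tf(\bar\theta_t)\|\le C\alpha_t^2\rho_k\qquad(t\in I_k).$$
Subtracting from (1) and summing, we get
$$\|\theta_t-\bar\theta_t\|\le C\rho_k(\eta_k+\beta_k)+\sum_{u=t_k}^{t-1}\alpha_u(L+B_u)\|\theta_u-\bar\theta_u\|.$$
Gronwall's inequality gives $\|\theta_t-\bar\theta_t\|\le C\rho_k(\eta_k+\beta_k)$.

Put $w_k=W(X_k)/\rho_k$ and $\lambda=e^{-\gamma/4}$. By (6) and Lemma 2, there is a constant $C_0\ge1$ such that
$$\max_{t_k\le t\le t_{k+1}}\|\theta_t-z_k\|\le\rho_k\varepsilon_k,\qquad\varepsilon_k:=C_0(w_k+\eta_k+\beta_k),\tag{9}$$
and
$$W(X_{k+1})\le\lambda^2W(X_k)+C\rho_k(\eta_k+\beta_k).\tag{10}$$
Note that (9) implies $|\rho_{k+1}/\rho_k-1|\le2\varepsilon_k$.

Let $w^*=(1-\lambda)/(4C_0)$. If $w_k\le w^*$ and $\eta_k+\beta_k\le w^*$, then $\rho_{k+1}\ge\lambda\rho_k$, and (10) gives
$$w_{k+1}\le\lambda w_k+C(\eta_k+\beta_k).\tag{11}$$
Since $\eta_k+\beta_k\to0$, for large $k$ the inequality $w_k\le w^*$ implies $w_{k+1}\le w^*$.

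Moreover, $w_k\le w^*$ infinitely often. Otherwise (10) would give $W(X_{k+1})\le(\lambda^2+o(1))W(X_k)$, and hence $w_k\le W(X_k)\to0$, a contradiction.

So (11) holds for all large $k$. Iterating it shows that, almost surely,
$$\varepsilon_k\le C\sum_{j\le k}\lambda^{k-j}\eta_j+\chi_k\qquad(k\ge0),\tag{12}$$
where $\{\chi_k\}$ is random, nonnegative and summable. Consequently $\sum\varepsilon_k^2<\infty$ almost surely.

**Step 3: The motion along $S$.** Put $\Pi_k=\Pi(z_k)$ and $Y_k=z_k+\Pi_k(X_k-z_k)$. Then $\|Y_k-X_k\|\le C\rho_k\varepsilon_k$, and
$$Y_{k+1}-Y_k=\Pi_k(X_{k+1}-X_k)+(I-\Pi_k)(z_{k+1}-z_k)+(\Pi_{k+1}-\Pi_k)(X_{k+1}-z_{k+1}).$$
By (9) and the choice of $z_{k+1}$,
$$\|X_{k+1}-z_{k+1}\|\le\rho_k\varepsilon_k,\qquad\|z_{k+1}-z_k\|\le2\rho_k\varepsilon_k.$$
For large $k$ we have $\rho_k/2\le\rho(z_k)\le2\rho_k$ and $2\rho_k\varepsilon_k\le\rho(z_k)/2$. Thus (7) applies, and $\Omega_{z_k}(2\rho_k\varepsilon_k)\le4\omega(4\rho_k,\varepsilon_k)$.

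Expand $X_{k+1}-X_k$ by (1), and apply the three bounds in (7) to the three terms above. This gives
$$Y_{k+1}-Y_k=\rho_k(M_k+\Delta_k),\qquad\|\Delta_k\|\le C\psi(4\rho_k,\varepsilon_k)+C\beta_k\tag{13}$$
for large $k$, where
$$M_k:=\rho_k^{-1}\Pi_k\sum_{t\in I_k}\alpha_t\zeta_{t+1}.$$
The vector $M_k$ is $\mathcal G_{k+1}$-measurable, with $E(M_k|\mathcal G_k)=0$ and $\|M_k\|\le C\eta_k$.

The function $\ln\rho$ has gradient $\theta/\rho^2$ and Hessian of norm at most $1/\rho^2$. For large $k$, the segment from $Y_k$ to $Y_{k+1}$ lies within $C\rho_k\varepsilon_k\le\rho_k/2$ of $X_k$. Hence
$$\ln\rho(Y_{k+1})-\ln\rho(Y_k)\le\langle X_k/\rho_k,M_k\rangle+\|\Delta_k\|+C\varepsilon_k^2.$$
The series $\sum\langle X_k/\rho_k,M_k\rangle$ converges almost surely, by (4) and (8). Also $\ln\rho(Y_k)-\ln\rho_k\to0$. Summing, and absorbing finitely many initial terms into $Z$, we obtain
$$\ln\rho_n\le Z+C\sum_{k<n}\psi(4\rho_k,\varepsilon_k)\qquad(n\ge0).\tag{14}$$

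**Step 4: Replacing $\varepsilon_k$ by $q_k$.** We claim that, almost surely,
$$\sum_{k<n}\psi(4\rho_k,\varepsilon_k)\le Z+C\sum_{k<n}\psi(12\rho_k,q_k)\qquad(n\ge0).\tag{15}$$
The quantities $\varepsilon_k$ and $\rho_k$ depend on the same past noise, and $\psi$ may increase abruptly in its first argument. We therefore pair each $\eta_j$ with the radius $\rho_j$, which is known before block $j$ begins.

Let $\kappa=\sqrt\lambda$. The sum in (12) is at most $(1-\kappa)^{-1}\max_{j\le k}\kappa^{k-j}\eta_j$. Using (2) and $\psi(r,\delta+\delta')\le\psi(r,2\delta)+2\delta'$, we find
$$\psi(4\rho_k,\varepsilon_k)\le C\sum_{j\le k}\kappa^{k-j}\psi(4\rho_k,\eta_j)+2\chi_k.$$
Put $l_i=|\ln(\rho_{i+1}/\rho_i)|$. For large $i$ we have $l_i\le4\varepsilon_i$, so $\sum l_i^2<\infty$. For $j\le k$, either $\rho_k\le3\rho_j$ or $\sum_{i=j}^{k-1}l_i>1$. In both cases,
$$\psi(4\rho_k,\eta_j)\le\psi(12\rho_j,\eta_j)+\eta_j\sum_{i=j}^{k-1}l_i.$$
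By the Cauchy–Schwarz inequality,
$$\sum_{j\ge0}\sum_{k\ge j}\kappa^{k-j}\eta_j\sum_{i=j}^{k-1}l_i\le\Big(\sum_{n\ge1}n\kappa^n\Big)\Big(\sum_j\eta_j^2\Big)^{1/2}\Big(\sum_il_i^2\Big)^{1/2}<\infty.$$
So the left side of (15) is at most $Z+C\sum_{j<n}H_j$, where $H_j:=\psi(12\rho_j,\eta_j)$.

Since $0\le H_j\le\eta_j$, the series $\sum(H_j-E(H_j|\mathcal G_j))$ converges almost surely, by (4) and (8). By (2),
$$H_j\le\big(1+(\eta_j/q_j)^p\big)\psi(12\rho_j,q_j).$$
Hence (8) gives $E(H_j|\mathcal G_j)\le C\psi(12\rho_j,q_j)$, which proves (15).

**Step 5: Boundedness and convergence.** By (14) and (15), for some constant $\Gamma>0$,
$$\ln(12\rho_n)\le Z+\Gamma\sum_{k<n}\psi(12\rho_k,q_k).$$
On each sample path, apply Lemma 1 with $r_0=e^Z$. It gives $12\rho_n\le r_n$, and $\{r_n\}$ is bounded by (T). By (9), $\{\theta_t\}$ is bounded.

Boundedness of $\{r_n\}$ also means that $\sum\psi(r_k,q_k)<\infty$. So (15) and (13) give $\sum\rho_k\|\Delta_k\|<\infty$. For each integer $N$, the series $\sum\rho_k\mathbf 1\{\rho_k\le N\}M_k$ converges almost surely by (4). Therefore $\sum\rho_kM_k$ converges almost surely, and so does $Y_k$.

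Finally, $z_k$ and all the $\theta_t$ with $t\in I_k$ lie within $C\rho_k\varepsilon_k\to0$ of $Y_k$. Since $S$ is closed, $\theta_t$ converges to a point of $S$. ∎

### 3.3 Proof of Theorem 2, Items 2 and 3

For points of the plane, write $\theta=(x,y)$.

**Lemma 4.** *Suppose (S1) and (S2) hold, and (T) fails. Let $h:\mathbb R^2\to\mathbb R$ be Lipschitz, with $h(0,y)=0$ and*
$$h(\theta)\ge c|x|\,\omega\big(c\rho(\theta),|x|/\rho(\theta)\big)\tag{16}$$
*for some $c\in(0,1]$. Then $f(\theta)=(-x/2,h(\theta))$ satisfies (F1) and (F2), and has the escape property in Item 2.*

*Proof.* The zero set is the $y$-axis, and $D(\theta)=|x|$ decays as $e^{-\tau/2}$. So (F1) and (F2) hold.

Fix $\Gamma$ and $r_0$ for which the solution of (3) tends to infinity. Put $c_1=2^{-11}c$ and $\sigma=\max\{1,16\Gamma/c_1\}$. Start from $(0,y_0)$ with $y_0\ge1$, write $R_k=y_{t_k}$, and use the noise
$$\xi_{t+1}=(\sigma R_kU_{t+1},\,0),\qquad t\in I_k.$$
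The $U_{t+1}$ are independent and symmetric, and they generate the filtration. We take $|U_{t+1}|=q_k/\alpha_t$ with probability $(\alpha_t\nu_t/q_k)^p$, and $U_{t+1}=0$ otherwise. If $p=2$, we may instead take $U_{t+1}\sim N(0,\nu_t^2)$.

In both cases $E|U_{t+1}|^p=\nu_t^p$. Since $h\ge0$, the sequence $y_t$ is nondecreasing. So $R_k\le\rho(\theta_t)$ for $t\ge t_k$, and (N2) holds.

*Size of $x_t$.* For $\alpha\in[0,1]$ we have $1-\alpha/2\ge2^{-\alpha}$. Thus a product of the factors $1-\alpha_t/2$ over any part of a block lies in $[1/4,1]$. Given $\mathcal G_k=\mathcal F_{t_k}$, the variable $x_{t_{k+1}}$ is therefore a constant plus
$$\sigma R_k\sum_{t\in I_k}\pi_t\alpha_tU_{t+1},$$
with deterministic $\pi_t\in[1/4,1]$. We claim that $|x_{t_{k+1}}|\ge\sigma R_kq_k/4$ with conditional probability at least $1/4$.

In the discrete case, some $U_{t+1}$ in the block is nonzero with probability at least $1-1/e$. Condition on which ones are nonzero, and on all their signs except the first. The two equally likely values of $x_{t_{k+1}}$ then differ by at least $\sigma R_kq_k/2$, and the claim follows. In the Gaussian case, the standard deviation is at least $\sigma R_kq_k/4$. A normal variable of any mean exceeds its standard deviation in absolute value with probability greater than $0.3$.

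For $t\in I_{k+1}$, the variable $x_t$ equals $\pi x_{t_{k+1}}$, with $\pi\ge1/4$, plus a term that is symmetric given $\mathcal G_{k+1}$. So $|x_t|\ge|x_{t_{k+1}}|/4$ with conditional probability at least $1/2$. Put
$$\delta_k=\min\{1,\sigma q_k\},\qquad V_k=\sum_{t\in I_{k+1}}\alpha_t\mathbf 1\{|x_t|\ge\delta_kR_k/16\}.$$
Then $V_k$ is $\mathcal G_{k+2}$-measurable, $0\le V_k\le2$, and $E(V_k|\mathcal G_k)\ge1/8$.

*Growth of $y_t$.* Let $\psi_k=\psi(cR_k,\delta_k)\le1$. We claim that
$$\ln(R_{k+2}/R_k)\ge c_1V_k\psi_k.\tag{17}$$
This is clear if $R_{k+2}\ge2R_k$. Otherwise, each $t$ counted in $V_k$ has $\rho(\theta_t)\le3R_k+|x_t|$, and so $|x_t|/\rho(\theta_t)\ge\delta_k/64$. By (16), $h(\theta_t)\ge2^{-10}cR_k\psi_k$. Thus $R_{k+2}/R_k-1\ge2c_1V_k\psi_k$. Now (17) follows from $\ln u\ge(u-1)/2$ on $[1,2]$.

*Comparison with (3).* Let
$$Z^*=\sup_n\Big|\sum_{k<n}\big(V_k-E(V_k|\mathcal G_k)\big)\psi_k\Big|.$$
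The even terms and the odd terms are each martingale differences, bounded by $2\sigma q_k$. Since $\sum q_k^2<\infty$, (4) bounds $E[(Z^*)^2]$ independently of $y_0$.

Sum (17) over $k<n-1$, and use the monotonicity of $R_k$ and the bound $\psi_{n-1}\le1$. This gives
$$\ln(R_n/y_0)\ge\frac{c_1}{16}\sum_{k<n}\psi_k-1-Z^*.$$
By (2), $\psi_k\ge\sigma\psi(cR_k,q_k)$ unless $\sigma q_k>1$. There are only finitely many exceptional indices, and $\psi(cR_k,q_k)\le q_k$ at each of them. Hence, with $C$ independent of $y_0$,
$$\ln(cR_n)\ge\ln y_0-C-Z^*+\Gamma\sum_{k<n}\psi(cR_k,q_k)\qquad(n\ge0).$$
On the event $\{Z^*\le\ln(y_0/r_0)-C\}$, Lemma 1 gives $cR_n\ge r_n\to\infty$. The probability of this event tends to one as $y_0\to\infty$. ∎

**Proof of Item 2.** Define
$$h_0(\theta)=|x|\,\omega\big(\rho(\theta)/2,|x|/\rho(\theta)\big),\qquad h(\theta)=\inf_{\theta'}\{h_0(\theta')+\|\theta-\theta'\|\}.$$
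Then $h$ is 1-Lipschitz, and $0\le h\le h_0\le|x|$.

If $\|\theta'-\theta\|\ge|x|/2$, the expression in braces is at least $|x|/2$. Otherwise $|x'|\ge|x|/2$ and $\rho(\theta)/2\le\rho(\theta')\le3\rho(\theta)/2$, so that
$$h_0(\theta')\ge\tfrac16|x|\,\omega\big(\rho(\theta)/4,|x|/\rho(\theta)\big).$$
Thus (16) holds with $c=1/6$, and Lemma 4 applies.

To check (F3), take $A(z)=\operatorname{diag}(-1/2,0)$ and put $l=\|\theta-z\|\ge|x|$. The remainder has norm $h(\theta)\le h_0(\theta)$. If $l\le\rho(z)/2$, then $h_0(\theta)\le l\,\omega(\rho(z),2l/\rho(z))$. If $l>\rho(z)/2$, then $h_0(\theta)\le l$ and $\omega(\rho(z),l/\rho(z))\ge1/2$. So (F3) holds with $K=2$. ∎

**Proof of Item 3.** Suppose (F1) and (F4) hold, and let $A(z)$ be the Jacobian of $f$ at $z$. The remainder in (F3) is always at most $2L\|\theta-z\|$. For $\|\theta-z\|\le\rho(z)/2$, Taylor's theorem also bounds it by $Cg(2\rho(z))\|\theta-z\|^2/\rho(z)$. So (F3) holds for the modulus $\omega_g(2r,\delta)$. Replacing $r_k$ by $2r_k$ in (3) shows that (T) is the same for this modulus as for $\omega_g$. Hence Item 1 applies.

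For the converse, let $\varphi$ be a smooth probability density supported in $(0,1)$. Define
$$\Lambda(\theta)=\rho(\theta)\int_0^1\frac{\varphi(u)\,du}{g(\rho(\theta)e^{-u})},\qquad h(\theta)=\sqrt{x^2+\Lambda(\theta)^2}-\Lambda(\theta).$$
Then $\rho/g(\rho)\le\Lambda\le\rho/g(\rho/3)$. As a function of $\ln\rho$, the integral is the convolution of $\varphi$ with a bounded function, so all its derivatives are bounded. Hence $\Lambda$ is smooth, with $\|\nabla\Lambda\|\le C$ and $\|\nabla^2\Lambda\|\le C/\rho$.

The function $(x,\Lambda)\mapsto\sqrt{x^2+\Lambda^2}-\Lambda$ has bounded gradient, and Hessian of norm at most $1/\Lambda$. So $h$ is smooth and Lipschitz, and
$$\|\nabla^2h\|\le C/\Lambda+C/\rho\le Cg(\rho)/\rho.$$
Finally, $h(0,y)=0$, and
$$h\ge\frac{x^2}{|x|+2\Lambda}\ge\frac13\min\Big\{|x|,\frac{x^2}\Lambda\Big\}\ge\frac13|x|\,\omega_g\Big(\frac\rho3,\frac{|x|}\rho\Big).$$
Lemma 4 completes the proof. ∎

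### 3.4 Proof of Theorem 3

**Item 1.** Suppose first that $\sum\alpha_t<\infty$. By (6) and the noise assumptions,
$$E(\rho(\theta_{t+1})^2|\mathcal F_t)\le(1+C\alpha_t)\rho(\theta_t)^2.$$
So $\rho(\theta_t)^2/\prod_{u<t}(1+C\alpha_u)$ is a nonnegative supermartingale, and the iterates are almost surely bounded.

If $\sum\alpha_t=\infty$, it suffices by Theorem 2 to verify (T) for $\omega_g$. The recursion (3) reads
$$\ln r_{k+1}-\ln r_k=\Gamma\min\{q_k,\,g(r_k)q_k^2\}.$$
Since $g$ is nondecreasing,
$$\int_{r_0}^{r_n}\frac{dr}{rg(r)}\le\sum_{k<n}\frac{\ln r_{k+1}-\ln r_k}{g(r_k)}\le\Gamma\sum_t\alpha_t^2.$$
By (5), $\{r_n\}$ is bounded.

**Item 2.** Put $\delta_n=1/g(e^n)$ for $n\ge0$. Since (5) fails, $\sum\delta_n<\infty$. We build the step sizes in stages. Stage $n$ consists of $\lceil1/\delta_n\rceil$ blocks, each made of $N_n=\lfloor\delta_n^{-2}\rfloor+1$ steps of size $1/N_n$.

These steps are nonincreasing, and their sum diverges. In stage $n$ we have $\delta_n^2/2\le q_k^2\le\delta_n^2$, so $\sum\alpha_t^2\le2\sum\delta_n<\infty$.

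Take $\Gamma=2$ and $r_0=1$. If $\ln r_k\ge n$ at the start of stage $n$, then each block of that stage raises $\ln r_k$ by at least $\delta_n$. So $\ln r_k\ge n+1$ at the end of the stage. Thus (T) fails, and Theorem 2 gives the result. ∎

### 3.5 Proof of Theorem 4

For any $a\in(1/2,1)$, the relation $k\le\sum_{t<t_k}\alpha_t\le2k$ gives $(t_k+1)^{1-a}\asymp k+1$. Also $\alpha_{t_{k+1}}\le q_k^2\le2\alpha_{t_k}$. Hence
$$q_k\asymp(k+1)^{-b},\qquad b:=\frac a{2(1-a)}.\tag{18}$$
For $1/2<a<2/3$ we have $1/2<b<1$, and $m^*:=a/(2-3a)=b/(1-b)>1$.

By Theorem 2, we must show that (T) holds for $\omega_g$ exactly when $m<m^*$. By Lemma 1, it is enough to consider $r_0\ge1$. With $v_k=1+\ln r_k$, the recursion is
$$v_{k+1}=v_k+\Gamma\min\{q_k,\,v_k^mq_k^2\}.$$

Suppose $m<m^*$. Increasing $m$ increases the solutions, so we may assume that $m\ge1$. The first term in the minimum gives $v_k\le C(k+1)^{1-b}$. The second then gives
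$$v_{k+1}\le v_k\big(1+C(k+1)^{(m-1)(1-b)-2b}\big).$$
The exponent equals $m(1-b)-b-1$, which is less than $-1$. So $\{v_k\}$ is bounded.

Suppose $m\ge m^*$, and take $v_0=1$. If $v_k\ge(k+1)^{1-b}$, then $v_k^m\ge(k+1)^b$. By (18), for a sufficiently large $\Gamma$ independent of $k$,
$$v_{k+1}-v_k\ge(k+1)^{-b}\ge(k+2)^{1-b}-(k+1)^{1-b}.$$
By induction, $v_k\ge(k+1)^{1-b}$ for all $k$. So (T) fails. ∎

## 4. Illustrative Examples

**Example 1 (an unbounded curve of zeros).** On $\mathbb R^2$, let
$$F(\theta)=x-\tfrac14\rho(\theta)\sin\ln\rho(\theta),\qquad f(\theta)=-F(\theta)\,\big(1,\;x/\rho(\theta)\big).$$
We have $\|\nabla F-(1,0)\|\le\sqrt2/4$. So $S=\{F=0\}$ meets each horizontal line exactly once, and $D/2\le|F|\le2D$. Also $\langle\nabla F,(1,x/\rho)\rangle\ge1/2$, so $|F|$ decays at least as fast as $e^{-\tau/2}$ along the flow. This proves (F2). Differentiation gives (F1), and (F4) with $g\equiv1$.

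By Theorem 3, SA with standard noise converges almost surely to a point of $S$ for all Robbins–Monro step sizes. Theorem 1 does not apply, because the zero is not unique. The scaling limit required in [3] does not exist, because $f(0,r)/r$ oscillates. Nor is $f$ a gradient, since its Jacobian is not symmetric at the zeros with $x=0$ and $y\ne0$.

**Example 2 (a bounded Hessian is not enough).** Let
$$f(x,y)=\big(-x/2,\;\sqrt{1+x^2}-1\big).$$
This function is real analytic, with bounded first and second derivatives. Every trajectory of the ODE converges exponentially to a point of the $y$-axis.

The second component is at least $\frac13\min\{|x|,x^2\}$, so (16) holds for $\omega_g$ with $g(r)=\max\{1,r\}$. This $g$ dominates a constant multiple of each power of $1+\ln^+r$. By Section 3.5, (T) fails for $\alpha_t=(t+1)^{-a}$ whenever $1/2<a<2/3$. These steps satisfy the Robbins–Monro conditions. Nevertheless, Lemma 4 gives conditionally Gaussian standard noise under which $y_t\to\infty$, with probability arbitrarily close to one when $y_0$ is large.

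## 5. Conclusions and Future Work

For globally Lipschitz functions with a globally exponentially stable set of zeros, the recursion (3) decides both boundedness and convergence of SA over each smoothness class. In particular, Theorem 1 holds without uniqueness of the zero, and (5) gives the exact extent to which its Hessian hypothesis can then be weakened.

We have not addressed rates of convergence or Markovian noise. It would also be useful to find the corresponding test when the attraction to $S$ is only polynomial, or when only some components of $\theta_t$ are updated at each step.
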